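# Conditional simulation of a Boolean model of thin discs can be hard even for data drawn from the model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stationary isotropic Boolean model in three dimensions whose grains are discs of radius 1 and thickness $w$, with intensity $\lambda$. The model is observed at $k$ lattice points and is to be simulated conditionally on the observations. The points may be chosen unfavourably, but the observations are generated by the model itself. We show that there are absolute constants $C,c>0$ such that the following holds for all fixed rational $\lambda,w$ with $C\le\lambda\le c/w$. Under a standard assumption on learning parity with noise, no polynomial-time algorithm performs conditional simulation for all sets of observation points, even approximately. Nor can such an algorithm estimate the conditional probability that one further point is covered, to within a small fixed error. Without any complexity assumption, there are sets of points for which the birth-and-death sampler and the Cai–Kendall perfect sampler need time $\exp(\Omega(k^{1/5}))$ on typical data.

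## 1 Introduction

Conditional simulation asks for realizations of a random set which agree with observations made at finitely many points. For the Boolean model, Lantuéjoul [15] proposed a birth-and-death Markov chain. Kendall & Thönnes [14] and Cai & Kendall [6] made the sampling exact by means of coupling from the past (CFTP) [18]. The latter authors reformulated the problem in terms of correlated Poisson random variables. They found that their algorithm sometimes failed to coalesce within the available memory, and they left open the range of parameters in which it is effective.

For arbitrary data one expects difficulty. The abstract problem is that of sampling weighted set covers, which is tractable under local-lemma conditions [12, 16] and NP-hard in general [4]. But worst-case hardness concerns data which the model may be exponentially unlikely to produce. A statistician who believes the model needs an algorithm only for typical data.

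For typical data there is reason for optimism. Evidence of hardness in the analogous problem of group testing concerns designs without geometry [7]. On lattices and other amenable graphs, El Alaoui & Montanari [10] showed, for a broad class of noisy observation models with a little side information, that local algorithms approximate the posterior marginals at most sites.

Here we show that typical data do not remove the difficulty. We use the Poisson disc model, a standard description of fractures in rock [3]. A *grain* is the set of points within distance $w/2$ of a flat disc of radius 1 in $\mathbb R^3$, its *core*. Centres form a Poisson process of intensity $\lambda$, and normals are independent and uniform. We write $\omega$ for the process of grains, $\Lambda$ for its intensity measure and $\Xi$ for the union of the grains. The conditioning points form a finite subset $S$ of the lattice $\mathbb L=(w/2)\mathbb Z^3$, and the *data* are $\Xi\cap S$.

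Our results hold whenever $C\le\lambda\le c/w$. Up to constants, this range extends from the intensity at which thin discs percolate to the intensity at which they fill a fixed fraction of space. The model stays fixed while $S$, which we design, grows. Theorem 3 is an unconditional lower bound for the algorithms of [15] and [6]. Theorem 2 excludes all polynomial-time algorithms, under the following assumption on learning parity with noise.

**Assumption LPN.** *Let $H'$ be a uniform $N\times2N$ matrix over $\mathbb F_2$, let $e'$ have independent Bernoulli$(1/50)$ entries, and let $z\in\mathbb F_2^N$ be uniform, all independent. For no $j$ does a randomized polynomial-time test distinguish $(H',H'e')$ from $(H',z)$ with advantage at least $N^{-j}$ for all large $N$.*

This is the decision form of the assumption that random linear codes are hard to decode; see [1, 5].

The closest earlier result is that of Applebaum, Ishai & Kushilevitz [2]. From the hardness of decoding they built a cellular automaton of which a single step is hard to invert, and we borrow their idea of laying out a matrix on a grid. Their local rules are designed freely and are noiseless. Here the law is prescribed, and a positive proportion of any encoded variables will be disclosed or misread.

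To withstand this we use a classical version of the three-dimensional surface-code lattice [8, 19], with the corner encoding described in [17]. The local stochastic noise used in fault tolerance [11] provides our bookkeeping. The use of occlusion to hide which grain covers a point is inspired by cryptography from anonymous channels [13]. Treating slight leakage as rare complete disclosure is an idea from [9]. We know of no earlier hardness result for a Boolean model conditioned on its own typical data.

The paper is arranged as follows. In §2 we build a collection of correlated Poisson random variables from a binary matrix. Its properties are proved in §3. In §4 we realize the collection inside the Boolean model by choosing $S$. Hardness is deduced in §5, and the standard algorithms are treated in §6. Limitations and open questions are discussed in §7.

## 2 Correlated Poisson random variables which conceal a decoding problem

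Throughout, $N$ is large and $H$ is an $r\times3N$ matrix over $\mathbb F_2$, with $1\le r\le N$. Binary vectors are identified with their supports, and $|x|$ denotes Hamming weight. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(N)}$.

### 2.1 Sparse random sets

A random subset $W$ of a finite set is *$\varepsilon$-sparse* if $\mathbb P[F\subseteq W]\le\varepsilon^{\#F}$ for every $F$. We use three elementary facts.

- **(S1)** The union of two $\varepsilon$-sparse sets, however coupled, is $2\sqrt\varepsilon$-sparse. (Sum over the ways of splitting $F$ in two, and use the larger part.)
- **(S2)** If the events $[x\in W]$ have probability at most $\varepsilon$ and a dependency graph of degree less than $D$, then $W$ is $\varepsilon^{1/D}$-sparse. (Choose an independent subset of $F$ greedily.)
- **(S3)** If a relation has degrees at most $D$ on both sides, then the elements related to members of an $\varepsilon$-sparse set form a $D\varepsilon^{1/D}$-sparse set. (Sum over the choices of one related element for each member of $F$.)

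### 2.2 A local system of parity checks

Put $K=20N$. We first draw a bipartite *base graph*, with vertex classes $U$ and $V$, on $\mathbb Z^2$.

- For $1\le i\le3N$, take a path $u_{i,0},v_{i,0},u_{i,1},v_{i,1},\dots,u_{i,rK},v_{i,rK}$. Place the vertices with second index $n$ at $(iK,n)$. Call $u_i=u_{i,0}$ a *root*.
- For $1\le j\le r$, take a path $u'_{j,0},v'_{j,1},u'_{j,1},\dots,v'_{j,3NK},u'_{j,3NK}$. Place the vertices with second index $n$ at $(n,jK)$.
- Join $u'_{j,iK}$ to $v_{i,jK}$ when $H_{ji}=1$.

The base graph has the following two properties.

**(B1)** For $x\in\ker H$ there is $V_x\subseteq V$ such that the vertices with an odd number of neighbours in $V_x$ are exactly the roots $u_i$ with $x_i=1$. Take all $v_{i,n}$ with $x_i=1$, and all $v'_{j,n}$ with $\sum_{i:iK<n}H_{ji}x_i=1$.

**(B2)** For $y$ in the row space of $H$ there is $U_y\subseteq U$ in which every vertex has an even number of neighbours, and which contains $u_i$ exactly when $y_i=1$. For row $j$ take all $u'_{j,n}$, and all $u_{i,n}$ with $H_{ji}=1$ and $n\le jK$. For a sum of rows, add these sets modulo 2.

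Now divide the grid graph on $\{0,\dots,2N\}^2$ into
$$Q=\{(a,b):a+b\text{ even}\},\qquad P=\{a\text{ odd},\ b\text{ even}\},\qquad F=\{a\text{ even},\ b\text{ odd}\},$$
and form the Cartesian product of the base graph with this grid.

**Definition 1** *The* bits *are the vertices in $(V\times Q)\cup(U\times P)$. The* checks *are the vertices in $(U\times Q)\cup(V\times F)$, except that $(u_i,(a,b))$ is omitted when $u_i$ is a root and $b>a$. Bits and checks are* nodes*. The check $o_i=(u_i,(0,0))$ is the $i$th* terminal*.*

Let $M$ be the adjacency matrix over $\mathbb F_2$, with rows indexed by checks and columns by bits. For $x\in\mathbb F_2^{3N}$ let $Ex=\{o_i:x_i=1\}$. Inspection of the 4-cycles of the product gives the following.

**(B3)** For $(u,f)\in U\times F$, every bit has 0 or 2 common neighbours with $(u,f)$ in the product graph. For $(v,p)\in V\times P$, every check has 0 or 2 common neighbours with $(v,p)$.

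If the base vertex $z$ is placed at $(n_1,n_2)$, give $(z,(a,b))$ the *site* $(n_1+a,n_2+a,b)\in\mathbb Z^3$. Since $K>2N$, a site carries at most four nodes. The distance between nodes is the sup-norm distance between their sites, so adjacent nodes are at distance at most 1. There are $\Theta(rN^4)$ nodes.

A set of nodes is *connected* if it is connected by steps of length at most 2, and its components are *clusters*. A set $W$ *spoils* the index $i$ if, for some $s\le N$, it contains a connected set of $s$ nodes, one of which is within distance $2s$ of $o_i$. We call $W$ *tame* if all its clusters have fewer than $N$ nodes and it spoils at most $N/1000$ indices.

### 2.3 Replacing bits by Poisson random variables

Make one *copy* of each bit for every check adjacent to it, and order the copies of each bit by a fixed rule. Introduce also $3N$ *sources*. We form two kinds of *equation*.

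- Each check gives an equation whose members are the copies made for it, together with source $i$ if the check is $o_i$.
- Each pair of consecutive copies of a bit gives an equation, called a *link*, with those two members.

A copy belongs to at most three equations.

Give each equation $c$ three *open gates* $c,c',c''$. We define sets $A$ of gates, called *types*, with rates $\mu_A$:

- for each copy, the set of gates $c$ of the equations containing it, with rate $\mu$;
- for source $i$, the set $\{o_i\}$, with rate $\mu_0=-\frac12\log0.96=0.02041\ldots$;
- for each equation, the sets $\{c,c'\}$, $\{c,c''\}$, $\{c',c''\}$, each with rate $\nu$.

The constants $\mu,\nu$ are fixed in Lemma 5. Enlarge each type to exactly three gates by adding *blind gates* which belong to no other type. Let $g_i$ be one of the blind gates of source $i$.

Gates inherit sites from the nodes which gave rise to them. The number of gates per site is bounded, the gates of a type are within distance 1 of each other, and a gate lies in at most eight types.

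As in [6], take independent Poisson variables $Y_A$ with means $\mu_A$ and put
$$X_g=\sum_{A\ni g}Y_A .$$
The *open counts* are the $X_g$ at open gates. The *secret* is the vector $e$ with $e_i=X_{g_i}\bmod2$. Its entries are independent Bernoulli$(1/50)$, because $(1-e^{-2\mu_0})/2=1/50$.

For an equation $c$, let $\Sigma_c$ be the sum of the Poisson variables of its members, and write $\Sigma_c=\sigma_c+2n_c$ with $\sigma_c\in\{0,1\}$. Let $Z=(Z_1,Z_2,Z_3)$ be its three variables of rate $\nu$, and set $Z'=Z+n_c(1,1,-1)$. Then
$$(X_c,X_{c'},X_{c''})=(\sigma_c+Z_1'+Z_2',\ Z_1'+Z_3',\ Z_2'+Z_3').\tag{1}$$
Thus the three counts determine $\sigma_c$, as the parity of their sum. For large $\nu$ they reveal little else about $\Sigma_c$.

## 3 Properties of the construction

We show that the open counts essentially determine $He$, even when some are misread, and that they disclose little more than $He$.

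**Lemma 1** *There is $\varepsilon_0>0$ such that every $\varepsilon_0$-sparse set of nodes is tame w.o.p.*

**Proof :** For an absolute constant $D$, at most $D^s$ connected sets of size $s$ contain a given node. So a cluster of at least $N$ nodes has probability $O(N^5)(D\varepsilon_0)^N$.

A connected set which spoils $i$ lies within distance $4N$ of $o_i$. Such sets for different $i$ are disjoint. Hence $n$ given indices are all spoiled with probability at most $\theta^n$, where
$$\theta=\sum_{s\ge1}4(4s+1)^3(D\varepsilon_0)^s .$$
More than $N/1000$ indices are spoiled with probability at most $2^{3N}\theta^{N/1000}$. Take $\varepsilon_0$ small. □

The next two lemmas are deterministic. The first deals with misread checks and the second with disclosed bits.

**Lemma 2** *Suppose that $t=M\Delta+Ex$ is contained in a tame set $W$. Then $x$ agrees with an element of $\ker H$ at all indices not spoiled by $W$.*

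**Proof :** By linear duality it suffices to show that $y\cdot x=0$ for every $y$ in the row space which vanishes at the spoiled indices. Let
$$\hat y=U_y\times\{(a,0):a\text{ even}\}.$$
This is a set of checks, and by (B2) every bit has an even number of neighbours in it. Therefore $y\cdot x=\hat y\cdot t$.

Suppose this equals 1. Then some cluster $t_0$ of $t$, with $s<N$ nodes, meets $\hat y$ in an odd number of nodes. Let $Q_0$ be the set of $q\in Q$ such that $(u,q)\in t_0$ for an odd number of $u\in U_y$. Then $Q_0$ has an odd number of points in the row $b=0$.

Call $f\in F$ *odd* if it has an odd number of neighbours in $Q_0$. For even $b<2N$, the number of odd $f$ in row $b+1$ has the same parity as the number of points of $Q_0$ in rows $b$ and $b+2$ together. If no $f$ were odd, $Q_0$ would meet all $N+1$ even rows, contradicting $s<N$. So let $f=(a,b)$ be odd with $b$ minimal. All even rows below $b$ meet $Q_0$, so $b+1\le2s$.

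Sum over $u\in U_y$ the number of neighbours of $(u,f)$ in $t_0$. By (B2) each node $(v,f)$ is counted an even number of times, so the sum is odd. Hence some $(u,f)$ with $u\in U_y$ has an odd number of neighbours in $t_0$. Its neighbours are within distance 2 of each other, so it has the same number of neighbours in $t$.

By (B3) this is possible only if a neighbour of $(u,f)$ is a terminal or was omitted in Definition 1. Thus $u=u_i$ with $y_i=1$, and $a\le b$. So $t_0$ has a node within distance $b+1\le2s$ of $o_i$. Then $i$ is spoiled, a contradiction. □

**Lemma 3** *Let $W$ be a tame set of bits, and let $x\in\ker H$ vanish at the indices spoiled by $W$. Then $M\Delta=Ex$ for some $\Delta$ which vanishes on $W$.*

**Proof :** By duality it suffices to show that $\psi\cdot Ex=0$ whenever $t=M^{\mathsf T}\psi$ is contained in $W$. Let
$$\hat x=V_x\times\{(0,b):b\text{ even}\}.$$
The checks $(u_i,(0,b))$ with $b>0$ were omitted, so (B1) gives $M\hat x=Ex$. Therefore $\psi\cdot Ex=t\cdot\hat x$.

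Suppose this equals 1, and take a cluster $t_0$ of $t$, with $s<N$ nodes, which meets $\hat x$ in an odd number of nodes. Let $Q_0$ be the set of $q$ such that $(v,q)\in t_0$ for an odd number of $v\in V_x$. The argument of Lemma 2, with columns in place of rows, gives $p=(a,b)\in P$ with an odd number of neighbours in $Q_0$ and $a+1\le2s$.

By (B3) every $(v,p)$ has an even number of neighbours in $t$, and hence in $t_0$. Summing over $v\in V_x$ and using (B1), we find that $(u_i,p)\in t_0$ for some $i$ with $x_i=1$. A bit in $t$ must be adjacent to a check, so $b\le a+1$. This bit is therefore within distance $2s$ of $o_i$. Then $i$ is spoiled, a contradiction. □

We now transfer these statements to the Poisson variables.

**Lemma 4** *There is $\varepsilon_1>0$ with the following property. Let $Y,Y'$ be two versions of the collection, coupled in any way, with secrets $e,e'$. If the set of open gates with $X_g\ne X'_g$ is $\varepsilon_1$-sparse, then w.o.p. $e+e'$ is within Hamming distance $N/1000$ of $\ker H$.*

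**Proof :** For each bit, let $\Delta$ be the parity of $Y+Y'$ at its first copy, or 0 if it has no copy. Suppose the counts agree at the three gates of a check $c$, and at the gates of all links of the bits adjacent to $c$. By (1), all copies of each such bit give the same parity, and $(M\Delta+E(e+e'))_c=0$.

By (S3), the set $M\Delta+E(e+e')$ is therefore $\varepsilon_0$-sparse if $\varepsilon_1$ is small. Apply Lemmas 1 and 2. □

**Lemma 5** *For suitable absolute constants $\mu,\nu$, the open counts can be generated in polynomial time from $H$, $e$, an auxiliary variable $\Theta$ independent of $e$, and fresh randomness, so that:*

1. *$\Theta$ determines a set $W$ of bits which is tame w.o.p.;*
2. *the set $B$ of indices spoiled by $W$ is determined by a part of $\Theta$ which can be generated without knowing $H$;*
3. *if $W$ is tame, the law of the open counts given $\Theta$ and $e$ depends on $e$ only through $He$ and $e|_B$.*

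**Proof :** Fix a small $\varepsilon>0$, and choose $\mu$ with $e^{-2\mu}\le\varepsilon$. *Freeze* each copy independently with probability $e^{-2\mu}$. Give a frozen copy $j$ the value $b_j=0$, and give every other copy an independent fair value $b_j\in\{0,1\}$. Source $i$ has the value $e_i$.

For each copy or source $j$, draw independent Poisson variables $Y_j^0,Y_j^1$ of the appropriate rate, conditioned to be even and odd respectively. Then the variables $Y_j=Y_j^{b_j}$ are independent with the required Poisson laws.

Choose $n_0$ so that, for each equation $c$, the sum $\sum_{j\in c}(Y_j^0+Y_j^1)$ exceeds $n_0$ with probability at most $\varepsilon$. Let $\mathcal L_n$ be the law of $Z+n(1,1,-1)$. For fixed $n$, its total variation distance from $\mathcal L_0$ tends to 0 as $\nu\to\infty$. So for large $\nu$ there is a finitely supported rational probability law $\pi$ with $(1-\varepsilon)\pi\le\mathcal L_n$ for $0\le n\le n_0$.

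Call $c$ *exposed* if the above sum exceeds $n_0$, or if an independent coin of probability $\varepsilon$ shows heads. Draw $Z'$ as follows:

- from $\mathcal L_{n_c}$, if the sum exceeds $n_0$;
- from $(\mathcal L_{n_c}-(1-\varepsilon)\pi)/\varepsilon$, if $c$ is exposed only by the coin;
- from $\pi$, if $c$ is not exposed.

Then (1) yields open counts with the correct joint law with $e$.

Let $\Theta$ consist of the freezing decisions, the coins, and all $Y_j^0,Y_j^1$. Let $W$ be the set of bits with a copy which is frozen or belongs to an exposed equation. By (S1)–(S3), $W$ is $\varepsilon_0$-sparse for small $\varepsilon$. This gives statement 1. The set $B$ depends only on variables attached to sites within distance $4N+O(1)$ of the terminals. The construction there does not involve $H$, which gives statement 2.

Given $\Theta$, the procedure uses the values $b_j$ only through the parities $\sigma_c$ and the values of the members of exposed equations. If $o_i$ is exposed then $i\in B$. Let $x\in\ker H$ vanish on $B$, and take $\Delta$ from Lemma 3. Replace $e$ by $e+x$, and flip every copy of every bit in $\Delta$. Only fair copies are flipped, so the law of the copies is unchanged. Every $\sigma_c$ is unchanged, as is every member of an exposed equation. This proves statement 3. □

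Here and below, real random variables are generated to polynomially many binary digits, which changes the resulting discrete laws by $e^{-\Omega(N)}$.

**Theorem 1** *Let $H$ be a uniform $r\times3N$ matrix. Suppose that a procedure, given $H$ and the open counts, returns a vector within distance $N/100$ of $e$ with probability $\alpha$. Let $H',e',z$ be as in Assumption LPN, but with $r$ rows. Then a test which calls the procedure once, and otherwise runs in polynomial time, distinguishes $(H',H'e')$ from $(H',z)$ with advantage at least $\alpha-e^{-\Omega(N)}$.*

**Proof :** On input $(H',\zeta)$ the test acts as follows.

1. Generate the part of $\Theta$ which determines $B$. Reject if $\#B>N/1000$.
2. Let $I$ be the first $2N$ indices outside $B$, and $J$ the remaining indices outside $B$. Form $H$ by putting $H'$ in the columns $I$ and fresh uniform columns elsewhere.
3. Generate the rest of $\Theta$. Reject if $W$ is not tame or $H'$ has rank less than $r$.
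4. Find $e^*|_I$ with $H'e^*|_I=\zeta$ by Gaussian elimination. Give $e^*$ independent Bernoulli$(1/50)$ entries outside $I$.
5. Generate open counts using $e^*$ in place of $e$, and call the procedure. Accept if its answer differs from $e^*$ in at most $N/100$ places of $J$.

The rejections in steps 1 and 3 have probability $e^{-\Omega(N)}$. Apart from them, $(H,\Theta)$ has its correct law.

Suppose $\zeta=H'e'$. Let $e$ equal $e'$ on $I$ and $e^*$ elsewhere. Then $e$ has its correct law, $He=He^*$, and $e|_B=e^*|_B$. By Lemma 5 the counts have their correct joint law with $e$. Since $e|_J=e^*|_J$, the test accepts with probability at least $\alpha-e^{-\Omega(N)}$.

Suppose instead that $\zeta$ is uniform. Given $H$ and $\Theta$, the pair $(He^*,e^*|_B)$ is independent of $e^*|_J$. By Lemma 5, so is the answer. The number of disagreements on $J$ then dominates a Binomial$(\#J,1/50)$ variable, with $\#J\ge0.999N$. So the test accepts with probability $e^{-\Omega(N)}$. □

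## 4 Application to the conditional Boolean model

Each gate will become a short vertical row of lattice points. A plane has three degrees of freedom, so a disc can cross three gates at independent heights. Observing the space around the gates will identify the discs which are not wanted.

Fix a small rational $\eta>0$, to be chosen in Lemma 8, and put
$$R=\lceil\lambda^{-1/3}/w\rceil,\qquad\delta=(R+\tfrac12)w .$$
Asymptotic statements in this section refer to the limit
$$\lambda\to\infty,\qquad\lambda w\to0,\tag{2}$$
and are uniform in $N$ and $H$. In this limit $R\to\infty$, $\delta\to0$ and $\lambda\delta^3\to1$. A statement holds *eventually* if it holds whenever $C\le\lambda\le c/w$, for suitable $C,c$.

### 4.1 Relationship between thin discs and the correlated Poisson random variables

**Placing the gates.** Number the gates at each site. Colour a gate by its number and by its site modulo 3, so that the three gates of a type have different colours. A gate with site $n$ and colour $\chi$ has *nominal position*
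$$\operatorname{diag}(\kappa,\kappa,\kappa\kappa')\,(n+\xi_\chi),\qquad\xi_\chi\in[0,1]^3 .$$
We choose rational parameters in the following order. The conditions are imposed on all triples of possible gates whose sites are within distance 1 of each other.

1. Choose the horizontal parts of the $\xi_\chi$ so that no triple has collinear horizontal projections.
2. Choose $\kappa$ so small that these projected triangles have diameter less than $1/20$, and that the numbers $s_A^*$ below are less than $1/20$ for all slopes up to 1.
3. Choose $\kappa'$ so small that the plane through each triple has slope less than $\eta/2$, whatever the vertical parts of the $\xi_\chi$.
4. Choose those vertical parts so that no such plane contains a further possible gate within distance 10 of the triple.

By periodicity each step imposes finitely many conditions. In step 4, coplanarity is an affine equation in the vertical parts, and we must check that it is not an identity. This is clear if the fourth gate has a new colour. Otherwise the fourth gate is a translate of one of the three by a non-zero period. If that period is vertical, coplanarity is impossible. If it is not, step 1 shows that the height of one of the other two gates has a non-zero coefficient.

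Step 4 also shows that distinct nearby types have distinct nominal planes.

Round each nominal position to a nearest point $(p_g,h_g)\in\mathbb L$, where $p_g\in\mathbb R^2$, breaking ties by a fixed rule. The *marks* of $g$ are the $2R+1$ lattice points $(p_g,h_g+jw)$ with $|j|\le R$.

**Signal grains.** Fix a type $A$. Let $c_A$ be one of its points $p_g$, and let $J_A$ be twice the area of their triangle. Describe a non-vertical core by its plane $z=\ell(u)$, with gradient $\beta$, and by the horizontal position $u_0$ of its centre.

A uniform normal gives $\beta$ the density $(2\pi)^{-1}(1+|\beta|^2)^{-3/2}$. So in the coordinates $u_0$ and $(\ell(p_g):g\in A)$, the measure $\Lambda$ has density
$$\frac{\lambda}{2\pi J_A}(1+|\beta|^2)^{-3/2}.\tag{3}$$
A grain is a *signal grain of type $A$* if, for each $g\in A$, the height $\ell(p_g)$ is within $(1-\eta)w/2$ of the height of a mark of $g$, and
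$$|u_0-c_A|^2\le\frac{\mu_AJ_A(1+|\beta|^2)^{3/2}}{4\lambda\delta^3(1-\eta)^3}.\tag{4}$$
Integrating (3) over (4) gives a constant density for the three heights. Each height ranges over a set of length $2\delta(1-\eta)$. Hence the number of signal grains of type $A$ is Poisson with mean exactly $\mu_A$, and the three heights of each are independent and uniform.

The right side of (4) converges to a positive number $(s_A^*)^2$, which takes finitely many values. Fix rationals $s_A\in(s_A^*,(1+\eta)s_A^*)$, one for each value. A grain is *near to $A$* if
$$|u_0-c_A|\le(1+\eta)s_A,\qquad|\ell(p_g)-h_g|\le(1+\eta)\delta\quad(g\in A).$$
Eventually the following statements hold.

- **(G1)** Signal grains of type $A$ are near to $A$. By (3), the other grains near to $A$ have $\Lambda$-measure $O(\eta)$, with an absolute implied constant.
- **(G2)** By step 4, no grain is near to two types, and a grain near to $A$ covers no mark of a gate outside $A$.
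- **(G3)** A grain near to $A$ has $|\beta|<\eta$. It meets the vertical line through each of its gates in an interval of length $w\sqrt{1+|\beta|^2}<(1+\eta)w$, centred at $\ell(p_g)$. So it covers at most two marks of that gate, and a signal grain covers exactly one.

From now on $Y_A$ is the number of signal grains of type $A$. This defines the counts $X_g$ and the secret $e=e(\omega)$ as functions of the Boolean model, with the law of §2.3.

**The conditioning points.** Let $z=\ell_A(u)$ be the plane through the three points $(p_g,h_g)$ of $A$. Let $O_A$ be the horizontal projection of the unit disc in this plane centred above $c_A$. Let $\Phi_A(u)\ge1$ be the sum of the absolute values of the barycentric coordinates of $u$ with respect to the $p_g$. Define
$$\mathcal H_A=\{(u,z):\operatorname{dist}(u,O_A)\le s_A,\ |z-\ell_A(u)|\le\delta\Phi_A(u)+w\},\qquad\mathcal H=\bigcup_A\mathcal H_A .$$
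Eventually $\mathcal H$ contains every signal grain and every mark.

**Definition 2** *The set $S=S(H)$ consists of the marks of the open gates, together with all points of $\mathbb L\setminus\mathcal H$ within distance 3 of a gate. The set $T=T(H)$ consists of the marks of $g_1,\dots,g_{3N}$.*

For fixed $\lambda,w$ we have $\#S=\Theta(rN^4)$.

Signal grains meet $S$ only at marks. Hence, given $Y$, the data can be generated from the open counts alone:

**(G4)** At each open gate $g$, cover $X_g$ independent uniform marks. Then superpose an independent Boolean model from which the signal grains have been deleted.

### 4.2 Reading the counts from the data

**Lemma 6** *There is $\rho>0$ such that, eventually, the following holds. If a grain covers a mark and is not near to any type, then its core contains a disc of radius $\rho$ at distance greater than $w$ from $\mathcal H$.*

**Proof :** Otherwise there is a sequence of counterexamples along (2), with $\rho\to0$. Translate by periods and pass to a subsequence. We may then suppose that the gates and types within distance 5 of the mark form a fixed nominal pattern, and that the cores converge to a unit disc $D$. Each $\mathcal H_A$ shrinks into its nominal plane $\Pi_A$, and these planes are distinct.

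It suffices to find a fixed ball, centred in the relative interior of $D$, inside which the cores eventually stay at distance greater than $w$ from $\mathcal H$. A plane not containing $D$ meets it in at most a segment, which we can avoid. So we need only consider $\mathcal H_A$ for the one type, if any, with $D\subset\Pi_A$. After passing to a further subsequence there are two cases.

*Case 1: $|u_0-c_A|>(1+\eta)s_A$ throughout.* The projection of $D$ is a translate of the limit of $O_A$ by a vector longer than $s_A$. An open part of it therefore lies at distance greater than $s_A$ from that limit. Choose the ball there.

*Case 2: $|u_0-c_A|\le(1+\eta)s_A$, and $m=\max_{g\in A}|\ell(p_g)-h_g|>(1+\eta)\delta$ is attained at a fixed gate $g$.* The functions $|\ell-\ell_A|/m$ and $\Phi_A$ are uniformly Lipschitz, and both equal 1 at $p_g$. So on a fixed neighbourhood of $p_g$,
$$|\ell-\ell_A|\ge(1+\eta/2)\,\delta\,\Phi_A .$$
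There the vertical gap between the core and $\mathcal H_A$ is at least $\eta\delta/2-w$. All slopes are bounded and $w/\delta\to0$, so the distance eventually exceeds $w$. Since $p_g$ is interior to the projection of $D$, we can choose the ball above this neighbourhood. □

For a point $x$, let $\mathcal P_x$ be the following event. There is a flat disc of radius $\rho$ which lies within distance 3 of $x$, whose plane passes within $w$ of $x$, and every point of which is within $w$ of the core of some non-signal grain of $\omega$.

**Lemma 7** *In the limit (2), $\mathbb P[\mathcal P_x]\to0$ uniformly in $x$.*

**Proof :** Take the planes through $x$ whose normals lie in a $w$-net of the sphere. In each, take the discs of radius $\rho/2$ centred on a $\rho/4$-net of the points within distance 3 of $x$. This gives $O(w^{-2})$ discs.

Projection onto a suitable one of these planes moves the disc in $\mathcal P_x$ by at most $4w$. So on $\mathcal P_x$, some net disc $D'$ is covered by the $5w$-neighbourhoods of the planes of the grains centred within distance 5 of $x$.

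Fix $D'$. For such a grain $G$, let $a(G)$ be the proportion of $D'$ within $5w$ of its plane. Fubini's theorem gives $\int a\,d\Lambda=O(\lambda w)$.

Let $\theta$ be the angle between the plane of $G$ and $D'$. Then $a(G)=O(w/\sin\theta)$. So $a(G)\ge t$ forces $\sin\theta=O(w/t)$, which confines the normal to a set of probability $O(w^2/t^2)$. It also forces the plane to pass within $O(w/t)$ of the centre of $D'$. Therefore
$$\Lambda\{a\ge t\}=O(\lambda w^3t^{-3}).$$

Coverage of $D'$ requires $\sum a(G)\ge1$, so one of the following occurs.

- Some grain has $a\ge1/2$. This has probability $O(\lambda w^3)$.
- Two grains have $a\ge w^{1/4}$. This has probability $O(\lambda^2w^{9/2})$.
- The grains with $a<w^{1/4}$ contribute at least $1/2$. Use the exponential formula for Poisson sums with parameter $w^{-1/4}$, and $e^y-1\le2y$ on $[0,1]$. This bounds the probability by $\exp\{-w^{-1/4}(\frac12-O(\lambda w))\}$.

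Each bound is $o(w^2)$. Summing over the net completes the proof. □

Call a mark $x$ *clear* if every possible grain which contains $x$ and avoids the vacant points $S\setminus\Xi$ is near to some type. This property is determined by the data. The *reading* $D_g$ is the number of clear marks of $g$ which lie in $\Xi$. At open gates it is a function of the data.

For fixed rational $\lambda,w$ there are only finitely many local patterns up to translation. So $S(H)$ can be constructed, and clear marks recognized, in polynomial time by consulting finite tables.

A gate $g$ is *faulty* if one of the following occurs:

- **(F1)** $\omega$ contains a non-signal grain near to a type containing $g$;
- **(F2)** two signal grains cover the same mark of $g$;
- **(F3)** a signal grain covers a mark $x$ of $g$ for which $\mathcal P_x$ holds.

**Lemma 8** *Given $\varepsilon>0$, we can choose $\eta$ so that eventually the set of faulty gates is $\varepsilon$-sparse, $D_g=X_g$ at every gate which is not faulty, and $\mathbb E|D_g-X_g|\le\varepsilon$ at every gate.*

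**Proof :** We first show that $\mathcal P_x$ holds if $x$ is not clear. In that case some grain $G$, not near to any type, contains $x$ and avoids $S\setminus\Xi$. Take the disc given by Lemma 6. Each of its points is within $\sqrt3w/4<w/2$ of a lattice point. That lattice point lies in $G$ and outside $\mathcal H$, so it belongs to $S$ and hence to $\Xi$. Being outside $\mathcal H$, it is covered by a non-signal grain. Thus $\mathcal P_x$ holds.

Suppose $g$ is not faulty. By (F2) and (F3), its $X_g$ signal grains cover distinct clear marks. Conversely, a clear mark in $\Xi$ is covered by a grain of $\omega$. This grain avoids $S\setminus\Xi$, so it is near to a type, and by (G2) that type contains $g$. By (F1) it is a signal grain. Hence $D_g=X_g$.

In general the same argument bounds $|D_g-X_g|$ by twice the number of grains in (F1), plus the number of pairs in (F2), plus the number of signal grains in (F3). These three numbers have means $O(\eta)$, $O(1/R)$ and $o(1)$. The last estimate uses Lemma 7 and the independence of signal and non-signal grains.

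By (G2), the events (F1) have a dependency graph whose degree is bounded by an absolute constant. By (S2) their set is as sparse as we wish if $\eta$ is small. Fix such an $\eta$, and with it the placement of the gates.

The events (F2) and (F3) depend only on grains centred within distance 6 of the gate. Their dependency graph now has bounded degree, and their probabilities tend to 0. Apply (S2) and (S1). □

Fix $\varepsilon\le2^{-4000}$ with $2\sqrt\varepsilon\le\varepsilon_1$. Fix $\eta$, $C$ and $c$ so that all the eventual statements hold when $C\le\lambda\le c/w$. A union bound gives
$$\text{w.o.p. at most }N/1000\text{ of any given }3N\text{ gates are faulty.}\tag{5}$$

**Lemma 9** *Let $\omega,\omega'$ be two versions of the Boolean model, coupled so that they have the same data on $S(H)$. Then w.o.p. $e(\omega)+e(\omega')$ is within distance $N/1000$ of $\ker H$.*

**Proof :** The readings at open gates agree. So $X_g=X_g'$ there, unless $g$ is faulty for $\omega$ or for $\omega'$. Apply (S1) and Lemma 4. □

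## 5 Hardness of conditional simulation

Means in the next theorem are taken over data drawn from the Boolean model, and in (b) also over the randomness of the algorithm.

**Theorem 2** *Suppose that Assumption LPN holds, and fix positive rationals $\lambda,w$ with $C\le\lambda\le c/w$.*

*(a) For no $j$ is there a randomized polynomial-time algorithm with the following property. For all finite $S,T\subset\mathbb L$ with $k=\#S+\#T$ sufficiently large, when given $S$, $T$ and $\Xi\cap S$, it returns a subset of $T$ whose law has mean total variation distance at most $1-k^{-j}$ from the conditional law of $\Xi\cap T$.*

*(b) There is $\gamma=\gamma(\lambda,w)>0$ such that no randomized polynomial-time algorithm estimates $\mathbb P[x\in\Xi\mid\Xi\cap S]$ with mean absolute error at most $\gamma$ for all finite $S\subset\mathbb L$ and $x\in\mathbb L$.*

**Proof :** Take $r=N$, let $H$ be uniform, and use $S(H)$ and $T(H)$, so that $k=\Theta(N^5)$. By (G4) and Theorem 1, it suffices to turn either algorithm into one which, given $H$ and the data, finds a vector within $N/100$ of $e=e(\omega)$ with probability at least an inverse power of $N$.

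Let $\omega'$ be a conditionally independent copy of $\omega$ given $H$ and the data. Write $e'$ for its secret and $D'_g$ for its readings. Let $h$ denote binary entropy.

The expected number of non-zero vectors of weight at most $0.15N$ in $\ker H$ is at most $2^{3Nh(0.05)-N}\le2^{-N/10}$. W.o.p. both $|e|$ and $|e'|$ are at most $0.07N$. The kernel vector supplied by Lemma 9 then has weight at most $0.141N$, so it is zero. Thus
$$|e+e'|\le N/1000\qquad\text{w.o.p.}\tag{6}$$

(a) The vector $(D'_{g_i}\bmod2)_i$ can be computed from the data and $\Xi'\cap T$. By (5), (6) and Lemma 8, it is within $2N/1000$ of $e$ w.o.p. Replace $\Xi'\cap T$ by the output of the algorithm. Both are conditionally independent of $\omega$ given $H$ and the data, so the probability of success falls by at most $1-k^{-j}$. It remains at least $k^{-j}-e^{-\Omega(N)}$.

(b) Let $d_i$ be the sum of $\mathbb P[x\in\Xi\mid\Xi\cap S]$ over the clear marks $x$ of $g_i$. Then $d_i=\mathbb E[D'_{g_i}\mid H,\omega]$. Also $\mathbb E|X'_{g_i}-e'_i|=\mu_0-1/50$. Jensen's inequality, Lemma 8 and (6) give
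$$\sum_i\mathbb E|d_i-e_i|\le3N\Big(\varepsilon+\mu_0-\frac1{50}\Big)+\frac N{1000}+o(1)\le0.0023N .$$
Put $\gamma=10^{-4}/(2R+1)$. The algorithm then yields estimates $\hat d_i$ with $\sum_i\mathbb E|\hat d_i-e_i|\le0.0026N$. Round each $\hat d_i$ to the nearer of 0 and 1. The expected number of wrong entries is at most $0.0052N$. By Markov's inequality there are at most $N/100$ wrong entries with probability at least $0.48$. □

Part (a) excludes perfect simulation in expected polynomial time. It even excludes a perfect sampler which stops within polynomial time with probability at least $k^{-j}$, averaged over the data. Indeed, truncating such a sampler would give mean total variation error at most $1-k^{-j}$.

## 6 Performance of the standard algorithms

Given the data, the birth-and-death sampler [15] acts on the grains which meet $S$ and avoid $S\setminus\Xi$. Grains are born according to $\Lambda$ and die at unit rate, except that a death is suppressed if it would uncover a point of $\Xi\cap S$. Its equilibrium is the conditional law.

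The Cai–Kendall algorithm performs CFTP for the numbers of these grains with each possible trace on $S$. It is driven by stationary unconditioned immigration-death processes and by independent Poisson processes of perpetuation times. We use the following facts from [6, §3]. The algorithm terminates almost surely. Once it has coalesced, it follows the conditioned chain and agrees with every run started earlier.

**Theorem 3** *Fix positive $\lambda,w$ with $C\le\lambda\le c/w$. There are $\gamma'>0$ and sets $S\subset\mathbb L$, with $k=\#S$ arbitrarily large, for which the following hold with $t=\lfloor\exp(\gamma'k^{1/5})\rfloor$ and data drawn from the model.*

*(a) Start the birth-and-death sampler at the configuration which generated the data. At time $t$ its mean total variation distance from equilibrium is $1-e^{-\Omega(k^{1/5})}$.*

*(b) The Cai–Kendall algorithm, started at time $-t$, coalesces by time 0 with probability $e^{-\Omega(k^{1/5})}$.*

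**Proof :** Take $r=\lfloor N/10\rfloor$, so that $k=\Theta(N^5)$. We first choose $H$.

Two independent Bernoulli$(1/50)$ vectors of length $2N$ coincide with probability $0.9608^{2N}\le2^{-0.115N}$. Two distinct vectors have the same image under a uniform $H'$ with probability $2^{-r}$. By Cauchy–Schwarz, the total variation distance between $(H',H'e')$ and $(H',z)$ is at most $(2^r2^{-0.115N})^{1/2}=e^{-\Omega(N)}$.

Apply Theorem 1 and (G4) to the best possible guessing procedure, with no limit on its running time. By Markov's inequality, most $H$ satisfy:

(i) no randomized function of the data is within $N/100$ of $e(\omega)$ with probability more than $e^{-\Omega(N)}$.

Since $3h(0.001)<0.04$, a first-moment bound shows that most $H$ also satisfy:

(ii) $\ker H$ contains no non-zero vector of weight at most $3N/1000$.

Fix $H$ with both properties, and take $S=S(H)$.

(a) Let $\omega_s$ be the sampler, started from the true configuration $\omega_0$. At each time $\omega_s$ has the same data as $\omega_0$. Its unconditional law is that of the grains of the Boolean model which meet $S$, and these include all signal grains.

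Consider the times $s=j/k\le t$. If $\gamma'$ is small, Lemma 9 and a union bound show that w.o.p. each $e(\omega_0)+e(\omega_{j/k})$ is within $N/1000$ of some $x_j\in\ker H$. We take $x_0=0$.

The grains meeting $S$ have total measure $O(k)$. So between consecutive times, the number of births and the number of deaths of grains initially present are each dominated by a Poisson variable of bounded mean. Hence w.o.p. the secret changes in at most $N/1000$ places in every interval. Then $|x_j+x_{j+1}|\le3N/1000$, and (ii) forces every $x_j$ to vanish. Therefore
$$|e(\omega_0)+e(\omega_t)|\le N/1000\qquad\text{w.o.p.}\tag{7}$$
By (i), the same event has probability $e^{-\Omega(N)}$ when $\omega_t$ is replaced by a fresh equilibrium sample. This proves (a). Reducing $\gamma'$ if necessary, we may suppose that (7) also holds at time $2t$.

(b) We need a version of the secret which depends only on traces. Let $\hat e_i$ be the parity of the number of grains whose trace on $S$ is a single mark of the gate $o_i$. By Lemma 6 such a grain is near to a type, since otherwise it would cover points of $S\setminus\mathcal H$. Among the types containing $o_i$, only that of the source has just one open gate. So $\hat e_i=e_i$ unless $o_i$ is faulty, and (5) gives $|\hat e+e|\le N/1000$ w.o.p.

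Letting the starting time of the algorithm tend to $-\infty$ defines a stationary conditioned chain, adapted to the driving processes. Attach positions to its grains using independent randomness. We may regard its state at time $-2t$ as the configuration which generated the data. By (7), the value of $\hat e$ at time 0 is w.o.p. within $2N/1000$ of the secret of that configuration.

Delete from the unconditioned immigration-death processes all individuals born before time $-2t$. This leaves the driving processes on $[-t,0]$ unchanged, except with probability $O(ke^{-t})$. Given the data, the modified driving processes on $[-t,0]$ are independent of the state at time $-2t$.

Run the algorithm on the modified processes from time $-t$, and report $\hat e$ if it coalesces. This is a randomized function of the data. It is within $N/100$ of the secret with probability at least $\mathbb P[\text{coalescence}]-e^{-\Omega(N)}$. Now (i) gives the result. □

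## 7 Conclusion

Under Assumption LPN, a stationary isotropic Boolean model with congruent convex grains can have no efficient general method of conditional simulation, even when its parameters are known and the data come from the model. Accepting approximate samples does not help, and neither does asking only for a prediction at one point.

The result has three limitations.

1. The sets $S$ are specially designed. Nothing is claimed for a complete grid of observations or for randomly placed boreholes. The points at which prediction is shown to be hard form a vanishing fraction of the window, so there is no conflict with results such as [10] which average over sites.
2. The constants $C$ and $c$ produced by the proof are very far from practical values.
3. The argument uses three dimensions twice: to protect the parity checks against misreading, and to let one convex grain cross three gates at independent heights. We do not know whether typical data can be hard for the planar discs studied in [6].
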